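# An Exact Percentile Bellman Equation for Independent Priors, with an Approximation Guarantee for Costly Exploration of Gaussian Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker facing an uncertain Markov decision process can often pay for observations before committing to a policy. Delage and Mannor (2007) posed this problem for the percentile criterion and, judging its sequential form intractable, proposed a one-step rule. We give an efficient strategy that competes with the best sequential strategy on each instance. We assume known transitions, independent Gaussian reward priors with arbitrary means, and observation noise at least as large as the prior standard deviations. The loss is the spending plus the shortfall of the final percentile from the full-information value. With $n$ state-action pairs, our loss is within a factor $\exp(O(\sqrt{\log n\log\log n}))$ of the optimum. This holds for a fixed confidence level above one half, a price that is at least inverse polynomial, and a polylogarithmic horizon and ratio of prior variances. Under a standard complexity assumption, neither of the last two restrictions can be removed. The analysis starts from an identity of separate interest: when rewards and transitions are independent across states, the random value function has exactly the law of the solution of a Bellman equation that takes an independent, uniformly random percentile at each state. The process may contain cycles.

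## 1. Introduction

The parameters of a Markov decision process (MDP) are rarely known, and the observations that would determine them are rarely free. Delage and Mannor (2007) judge a policy by the return it guarantees with posterior probability $\eta$. Before committing, the decision maker may buy observations of individual state-action pairs at price $c$. The model is aimed at large problems in which few pairs can be observed. Their rule buys the observation with the largest one-step value of information (Howard, 1966). As they point out, it may stop when no single observation is useful although a series would be.

Later work has approached the question from several sides. Knowledge gradient methods develop the one-step idea (Frazier et al., 2008; Ryzhov & Powell, 2012). Policy identification has minimax and asymptotic guarantees (Azar et al., 2013; Al Marjani & Proutiere, 2021; Kone & Jamieson, 2026). Guha and Munagala (2013) approximate the optimal reward of Bayesian bandits. Closest in method, Blanc et al. (2021) evaluate a Boolean function from exact priced queries by reading influential variables, with an overhead of order $\varepsilon^{-2}$ times the total influence at error $\varepsilon$. We know of no published bound, subpolynomial in the size of a general MDP, on the loss relative to the best strategy for the same prior.

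In this paper we prove such a bound for known transitions and independent Gaussian rewards, with noise at least as large as every prior standard deviation. Let $H$ be the effective horizon, $\kappa$ the largest ratio of prior standard deviations, and $z=\Phi^{-1}(\eta)\ge0$. For every $\delta\in(0,\frac12)$, our strategy satisfies

$$\mathrm{Loss}\le \Lambda^{O(1)}\,e^{O(\sqrt{\log(1/\delta)\log\Lambda})}\,(\mathrm{OPT}+\delta),\qquad \Lambda=\kappa(1+z)H\lceil\log(nH/\delta)\rceil. \tag{1}$$

The transitions, initial distribution and prior means are arbitrary, and the overhead is smaller than every power of $1/\delta$.

Section 2 defines the problem. Section 3 gives the exact law of the value function for priors that are independent across states, and deduces that near ties between actions are rare. Section 4 proves (1) and shows that dependence on $H$ and $\kappa$ is unavoidable.

## 2. Background

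### 2.1. The Nominal MDP Problem

We consider a finite state space $S$ with $n\ge2$ state-action pairs $i=(s,a)$, transition rows $P_i$, initial distribution $q$ and discount factor $\gamma$. Put $H=1/(1-\gamma)$. Every policy has a discounted occupancy vector $\rho\ge0$ of total mass $H$. This vector is a mixture of those of deterministic stationary policies (Puterman, 1994).

For a reward vector $x$, let $V_x$ be the optimal value function. The *gap* of $i=(s,a)$ is $\Delta_x(i)=V_x(s)-x_i-\gamma P_iV_x$. We use the standard facts

$$\mathrm{Reg}_x(\rho):=q\cdot V_x-x\cdot\rho=\sum_i\rho_i\Delta_x(i),\qquad \|\Delta_x-\Delta_{x'}\|_\infty\le2H\|x-x'\|_\infty. \tag{2}$$

### 2.2. The Percentile Problem with Costly Observations

The rewards $r_i\sim N(\mu_i,\sigma_i^2)$ are independent. An observation of pair $i$ costs $c>0$ and returns $r_i$ plus independent $N(0,\nu^2)$ noise. We assume

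$$1/\kappa\le\sigma_i\le1\le\nu,\qquad \eta\in[\tfrac12,1). \tag{3}$$

A strategy buys a random number $N$ of observations adaptively, ending with posterior parameters $\mu',\sigma'$. Delage and Mannor (2007, Theorem 3.3) show that the best percentile is then

$$G=\max_\rho\Big\{\mu'\cdot\rho-z\big(\textstyle\sum_i\sigma_i'^2\rho_i^2\big)^{1/2}\Big\}.$$

Maximizing $\mathbb E[G-cN]$ is the same as minimizing

$$\mathrm{Loss}=\mathbb E[q\cdot V_r-G+cN]=\mathbb E\Big[\mathrm{Reg}_r(\rho)+z\big(\textstyle\sum_i\sigma_i'^2\rho_i^2\big)^{1/2}+cN\Big], \tag{4}$$

where $\rho$ attains $G$. All three terms on the right are nonnegative. OPT is the infimum of (4) over all strategies, with no limit on computation.

## 3. The Value Function under Parameter Uncertainty

### 3.1. The Case of General Independent Uncertainty

In this subsection rewards and transitions may both be random, and they are drawn once. The Bellman equations for this kind of uncertainty of O'Donoghue et al. (2018) and Luis et al. (2024) assume an acyclic model, because a cycle makes a state's parameters dependent on its successors' values. The following lemma gets around this dependence.

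**Lemma 3.1:** *Let $B_s:\mathbb R^S\to\mathbb R$, $s\in S$, be independent random maps, each $\gamma$-Lipschitz in the sup norm. The law of the solution of $V(s)=B_s(V)$, $s\in S$, depends only on the laws of the scalar variables $B_s(v)$.*

*Proof.* Fix $s$ and condition on the other maps. Let $v_t$ be the unique vector with $v_t(s)=t$ and $v_t(s')=B_{s'}(v_t)$ for $s'\ne s$. By contraction, $\|v_t-v_{t'}\|_\infty\le|t-t'|$, so $t-B_s(v_t)$ is strictly increasing in $t$. It vanishes at $t=V(s)$, and $V=v_{V(s)}$. Hence

$$\mathbb P(V(s)\le t)=\mathbb P(B_s(v_t)\le t).$$

The conditional law of the whole vector $V$ is therefore unchanged when $B_s$ is replaced by an independent $\gamma$-Lipschitz map with the same scalar laws. Replace the maps one at a time. ∎

Take $B_s(v)=\max_a\{r_{s,a}+\gamma P_{s,a}v\}$. Let $F_s(\cdot\mid v)$ be its distribution function and $Q_s(\cdot\mid v)$ its quantile function. Each $Q_s(u\mid\cdot)$ is $\gamma$-Lipschitz. So for $u\in(0,1)^S$ the *percentile Bellman equation*

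$$v(s)=Q_s(u_s\mid v),\qquad s\in S,$$

has a unique solution $v[u]$.

**Theorem 3.2:** *Suppose the parameters $(r_{s,a},P_{s,a})_a$ are independent across states, with otherwise arbitrary laws. Then the optimal value function $V$ has the law of $v[U]$, where $U$ is uniform on $(0,1)^S$. If every $F_s(\cdot\mid v)$ is continuous, the variables $F_s(V(s)\mid V)$, $s\in S$, are independent and uniform.*

*Proof.* The maps $Q_s(U_s\mid\cdot)$ are independent and have the same scalar laws as the $B_s$, so Lemma 3.1 applies. Under continuity, $F_s(v[U](s)\mid v[U])=U_s$. ∎

A fixed stationary policy defines an MDP with one action per state, so the theorem also gives the law of its value. With independent Dirichlet transitions, for example, the probability that the policy returns at least $y$ is exactly the volume of $\{u:q\cdot v[u]\ge y\}$. For a deterministic policy and constant $u$, the equation is the one Lobo et al. (2023) use to obtain a lower bound.

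### 3.2. The Case of Gaussian Reward Uncertainty

From now on transitions are known and rewards are independent Gaussians. The optimal policy $\pi^*$ is almost surely unique. Let $\mathcal G$ be generated by $\pi^*$ and the rewards of its pairs. The letter $C$ denotes absolute constants.

**Lemma 3.3:** *Given $\mathcal G$, the gaps of suboptimal pairs are independent. Suppose $\sigma_i\ge\sigma$ for all $i$, $L\ge\max\{1,\log n\}$ and $0<\theta\le\sigma/\sqrt L$. Then for every $s$,*

$$\sum_{a\ne\pi^*(s)}\mathbb P(\Delta_r(s,a)\le\theta\mid\mathcal G)\le C\theta\sqrt L\,(1+Z)/\sigma,$$

*where $Z$ is $\mathcal G$-measurable and is the maximum of $|S|$ independent standard exponential variables.*

*Proof.* A policy's value $V$ depends only on its own rewards. The policy is optimal exactly when $r_i\le V(s)-\gamma P_iV$ for all other pairs $i=(s,a)$. Given $\mathcal G$, those other rewards are therefore independent truncated Gaussians.

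Put $d_i=(V_r(s)-\gamma P_iV_r-\mu_i)/\sigma_i$ and $\tau=\theta/\sigma_i$. The probability to be bounded is

$$1-\frac{\Phi(d_i-\tau)}{\Phi(d_i)}\le C\tau\big(-\sqrt L\log\Phi(d_i)+1/n\big).$$

To check this, use $\varphi(d)\le(1+|d|)\Phi(-|d|)$ for the normal density $\varphi$.

- If $d_i\le0$, the left side is at most $\tau(1+|d_i|)$, while $-\log\Phi(d_i)\ge\log2+d_i^2/2$.
- If $0<d_i\le1+\sqrt{2L}$, it is at most $C\tau\varphi(d_i)\le C\tau\sqrt L(1-\Phi(d_i))$.
- Otherwise it is at most $2\tau e^{-L}$.

Finally, $\prod_a\Phi(d_{s,a})=F_s(V_r(s)\mid V_r)$. By Theorem 3.2, the sums $-\sum_a\log\Phi(d_{s,a})$ are independent standard exponentials. ∎

## 4. Efficient Exploration under the Percentile Criterion

Our strategy has three stages. It finds the actions that may matter, separates those that are nearly tied, and reduces the variance of the chosen policy.

Fix $\delta\in(0,\frac12)$ and an integer $k\ge1$. Put

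$$L=\lceil\log(nH/\delta)\rceil,\quad T=\lceil2HL\rceil,\quad \bar c=c\nu^2,\quad \mathcal L=\mathrm{OPT}+\delta.$$

Write $A\lesssim B$ when $A\le(\Lambda^k\delta^{-1/k})^CB$. Fix a *benchmark* strategy with loss at most $\mathcal L$. It is used only in the analysis.

A value $x_i$ is *typical* if $|x_i-\mu_i|\le3\sigma_i\sqrt L$, and a vector is typical if all its entries are. An event is *negligible* if its probability is at most $C(\delta/n)^2$. A draw from the prior is typical outside a negligible event.

### 4.1. Paths and Near Ties

A *path* is a sequence $\omega=(s_0,a_0,\dots,s_t,a_t)$, with $t<T$, that repeats its action whenever it revisits a state. Its *weight* is

$$w(\omega)=\gamma^tq(s_0)\prod_{j<t}P_{s_j,a_j}(s_{j+1}).$$

The paths followed by a deterministic stationary policy have total weight at most $H$. Those ending at $i$ have total weight between $\rho_i-\gamma^TH$ and $\rho_i$.

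Let $\Delta_x(\omega)$ be the largest gap on $\omega$. A *rival* of $\omega$ is a pair whose state lies on $\omega$ and whose action differs from the one $\omega$ takes there. The path is *$g$-clear* if all its rivals have gap at least $g>0$. A clear path follows the optimal policy.

**Lemma 4.1:** *Let $\pi$ be deterministic and stationary. The $g$-clear paths not followed by $\pi$ have total weight at most $H\,\mathrm{Reg}_x(\pi)/g$. So do the paths followed by $\pi$ with $\Delta_x(\omega)\ge g$.*

*Proof.* In either case, the path follows $\pi$ up to a first state where the action of $\pi$ has gap at least $g$. By (2), these prefixes have total weight at most $\mathrm{Reg}_x(\pi)/g$. Their continuations follow a single policy, which multiplies the weight by at most $H$. ∎

Set $\theta=\delta^{1/k}/(C_0\kappa TL^{3/2})$ for a large absolute constant $C_0$. Each prior density then varies by a factor of at most 2 on any interval of length $2\theta$ containing a typical value.

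Let $X_s(x)$ count the suboptimal actions at $s$ with gap at most $\theta$. Let $X(\omega)$ be the sum of $X_s$ over the distinct states of $\omega$. A path with $\Delta_x(\omega)\le\theta$ is *regular* if $X(\omega)\le k$ and *crowded* otherwise.

**Lemma 4.2:** *Regular paths have total weight at most $2^kH$. If $x$ has the prior law, then*

$$\mathbb E\sum_{\omega\ \mathrm{crowded}}w(\omega)2^{X(\omega)}\le4H\delta.$$

*Proof.* At each state choose, once and uniformly, an action with gap at most $\theta$. The resulting policy follows each regular path with probability at least $2^{-k}$. This gives the first claim.

Let $B=2\delta^{-1/k}$, and let $p$ be the bound in Lemma 3.3 with $\sigma=1/\kappa$. Define $h(s,a)=\mathbb E[\mathbf 1\{\Delta_x(s,a)\le\theta\}B^{X_s}\mid\mathcal G]$. Then

$$\sum_ah(s,a)=\mathbb E[(1+X_s)B^{X_s}\mid\mathcal G]\le\mathbb E[(2B)^{X_s}\mid\mathcal G]\le e^{2Bp}.$$

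Normalizing each $h(s,\cdot)$ defines a random deterministic policy. Conditional independence across the at most $T$ states of a path therefore gives

$$\mathbb E\Big[\sum_{\Delta_x(\omega)\le\theta}w(\omega)B^{X(\omega)}\,\Big|\,\mathcal G\Big]\le He^{2BpT}\le He^{(1+Z)/(2L)}.$$

The expectation of the right side is at most $4H$, since $\mathbb Ee^{Z/(2L)}\le(\mathbb Ee^{Z/2})^{1/L}\le(2n)^{1/L}\le e$. On crowded paths, $2^X\le\delta B^X$. ∎

Lemma 4.1 forces the benchmark to find clear paths, but says nothing about nearly tied ones. The next lemma makes a nearly tied path clear while preserving the prior exactly. It is in the spirit of the isolation lemma of Mulmuley et al. (1987).

**Lemma 4.3:** *Let $0<t\le\theta$ and $\beta=1/(32HT)$. There is a random map $x\mapsto\tilde x$, acting independently on each coordinate, that preserves the prior and satisfies $\|\tilde x-x\|_\infty\le t$. If $x$ is typical, each regular path with $\Delta_x(\omega)\le t/(16H)$ is $t/4$-clear for $\tilde x$ with probability at least $\frac12(\beta/2)^k$.*

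*Proof.* For each coordinate, cut the line into cells of length $t$ with a uniformly random offset. Within a cell, add $\beta$ modulo 1 to the value of the conditional prior distribution function. This preserves the prior.

Say that a coordinate *wraps* if the addition passes 1. A typical coordinate wraps with probability between $\beta/2$ and $2\beta$, and then falls by at least $t/2$. Otherwise it rises by at most $2\beta t$.

Let $\pi$ agree with $\omega$ on its states and be optimal for $x$ elsewhere. Its value under $x$ is within $t/16$ of $V_x$. Consider two events.

1. All rivals with gap at most $\theta$ wrap. There are $X(\omega)\le k$ of them, so this has probability at least $(\beta/2)^k$.
2. From every state of $\omega$, the occupancy that $\pi$ gives to wrapping pairs is at most $1/8$. By Markov's inequality, this fails with probability at most $16\beta HT=1/2$.

The events are independent because $\pi$ uses no rival. On both, $V_{\tilde x}\ge V_x-3t/16$ at the states of $\omega$. For a rival $i$,

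$$\tilde x_i+\gamma P_iV_{\tilde x}\le x_i+\gamma P_iV_x+2\beta tH-\tfrac t2\mathbf 1\{i\text{ wraps}\}.$$

Since $2\beta H\le1/16$, we get $\Delta_{\tilde x}(i)\ge\Delta_x(i)+\frac t2\mathbf 1\{i\text{ wraps}\}-\frac t4\ge\frac t4$. ∎

With $J=\lceil2L(2/\beta)^k\rceil$ independent perturbations, such a path fails to become clear in any of them with probability at most $\delta$.

### 4.2. Finding the Actions that Matter

We use the hybrid argument of O'Donnell et al. (2005) in the following form.

**Lemma 4.4:** *Let $y$ have independent coordinates, and let $f$ take values in a normed space. Let a randomized decision tree read coordinates of $y$ adaptively, and obtain $y^\circ$ by redrawing those it reads. Then $y^\circ$ has the law of $y$, is independent of the tree's output, and*

$$\mathbb E\|f(y)-f(y^\circ)\|\le\sum_i\mathbb P(i\text{ is read})\,\mathbb E\|f(y)-f(y^{(i)})\|,$$

*where $y^{(i)}$ has only coordinate $i$ redrawn.*

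*Proof.* Redraw the coordinates one at a time as they are read. At each step the current vector has the law of $y$ and is independent of the transcript, which determines the next coordinate. Apply the triangle inequality. ∎

For a Gaussian coordinate with variance at most 1 and a scalar Lipschitz $f$,

$$\mathbb E|f(y)-f(y^{(i)})|\le2\,\mathbb E|\partial_if(y)|. \tag{5}$$

This follows by integrating $|\partial_if|$ between the two draws and using $\Phi(1-\Phi)\le\varphi$.

Define

$$b=80H^2,\quad K=8k+2,\quad t_\ell=\frac{\theta b^{-\ell}}{5H},\quad\zeta=\frac{t_K}8,\quad\xi=\frac{\zeta}{14H\sqrt L}.$$

Note that $J,\ b^K,\ 1/\xi\lesssim1$. The *level* $u_\omega(x)$ of a path is $\log_b(\theta/\Delta_x(\omega))$, clipped to $[0,K]$. By (2), it is Lipschitz with $\|\nabla u_\omega\|_1\le2Hb^K/\theta\lesssim1$.

**Lemma 4.5:** *Let $y$ have the prior law. Some randomized decision tree reads $M$ coordinates of $y$ and outputs numbers $\hat u_\omega$ such that*

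$$\bar c\,\mathbb EM\lesssim\mathcal L,\qquad\mathbb E\sum_\omega w(\omega)\mathbf 1\{u_\omega(y)\notin[\hat u_\omega,\hat u_\omega+2]\}\lesssim\mathcal L.$$

*Proof.* For each $\ell=1,\dots,K$, the tree makes $J$ independent runs of the following simulation.

Let $\tilde y$ be the perturbation of $y$ with $t=t_\ell$. For every pair, draw $n_0=\lfloor\nu^2\xi^2\rfloor$ fictitious observations from their joint prior predictive law, giving a posterior $N(\mu_i',\sigma_i'^2)$. Set

$$\hat y_i=\mu_i'+(\sigma_i'/\sigma_i)(\tilde y_i-\mu_i).$$

Then $\hat y$ and these observations have the correct joint law. Run the benchmark with rewards $\hat y$, serving the fictitious observations first. Draw a deterministic stationary policy from its final mixture.

The tree needs $y_i$ only when more than $n_0$ observations of $i$ are requested. A run thus makes at most $N/(\nu^2\xi^2)$ reads, which proves the first bound.

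We have $1-\sigma_i'^2/\sigma_i^2\le\xi^2$. Hence, outside a negligible event, $\|\hat y-\tilde y\|_\infty\le7\xi\sqrt L$, and the gaps of $\hat y$ and $\tilde y$ differ by at most $\zeta$.

Let $\hat u_\omega$ be the largest $\ell$ at which some run's policy follows $\omega$, or 0 if there is none. Discard the crowded paths of $y$. For each run, also discard the paths counted in Lemma 4.1 with rewards $\hat y$ and $g=\zeta$. The expected discarded weight is $\lesssim\mathcal L$.

A remaining path followed at level $\ell$ has $\Delta_y(\omega)\le2\zeta+2Ht_\ell\le\theta b^{-\ell}$. Thus $\hat u_\omega\le u_\omega(y)$.

Conversely, suppose $u_\omega(y)>2$ and put $\ell=\lceil u_\omega(y)\rceil-2$. Then $\Delta_y(\omega)\le\theta b^{-\ell-1}=t_\ell/(16H)$. Except with probability $\delta$, the path is $t_\ell/4$-clear for some $\tilde y$ at level $\ell$. It is then $\zeta$-clear for that run's $\hat y$, so it is followed unless discarded. This gives $\hat u_\omega\ge u_\omega(y)-2$.

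The exceptions contribute $\lesssim\delta$. Indeed, a failing path that is not crowded is either regular or followed in some run, and such paths weigh at most $(2^k+KJ)H$. ∎

**Stage 1.** To *read* pair $i$, buy $\lceil\nu^2/\xi^2\rceil$ observations, at cost $\lesssim\bar c$, and draw $y_i$ from the resulting posterior. Regard these data as generated in advance for all pairs. Then $y$ has the prior law. Outside a negligible event, its gaps are within $\zeta$ of those of $r$.

Let $\mathrm{sh}_e(t)=\mathrm{sign}(t)(|t|-e)_+$ and $\lambda_j=\bar c\,\delta^{(j-k)/k}$. Start with estimates $\bar u^0_\omega=0$. In round $j=1,\dots,k$, define

$$f_\omega(y)=\mathrm{sh}_{4(j-1)}\big(u_\omega(y)-\bar u_\omega^{j-1}\big),\qquad W_i(y)=\sum_{\omega\text{ regular for }y}w(\omega)|\partial_if_\omega(y)|.$$

1. While some unread pair has $\mathbb E[W_i(y)\mid\text{past}]\ge\lambda_j$, read it.
2. Draw $x^j$ from the conditional law of $y$, and set $\bar u^j_\omega=\bar u^{j-1}_\omega+f_\omega(x^j)$.

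After round $k$, draw one more vector $x$ from the conditional law of $y$. Keep the actions

$$A_s=\{a:\Delta_x(s,a)\le\theta/b^2\}.$$

Let $V^A$ be the optimal value, under $r$, of the MDP restricted to these actions.

The vector $x$ has the prior law. Every restricted policy has regret at most $H\theta+2H\|r-x\|_\infty$, whose second moment is $\lesssim1$. By Cauchy–Schwarz, negligible events add $\lesssim\delta$ to any expected regret below.

**Lemma 4.6:** *Stage 1 has expected cost $\lesssim\mathcal L$, and $\mathbb E\,q\cdot(V_r-V^A)\lesssim\mathcal L$.*

*Proof.* Let $D_j$ be the expected weight of paths with $|u_\omega(y)-\bar u^j_\omega|>4j$. We claim that

$$D_j\lesssim(\lambda_j/\bar c)\,\mathcal L,\qquad 0\le j\le k. \tag{6}$$

For $j=0$, Lemma 4.2 gives $D_0\lesssim1\le\mathcal L/\delta$.

For $j\ge1$, condition on the past when the reading in round $j$ ends. The unread coordinates still have their independent priors, and the others are constants. Apply Lemma 4.4 and (5) to the tree of Lemma 4.5, with the norm $\sum_\omega w(\omega)|f_\omega|$. Averaging over the past,

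$$\mathbb E\sum_\omega w(\omega)|f_\omega(y)-f_\omega(y^\circ)|\lesssim\lambda_j\mathbb EM+\delta.$$

The term $\delta$ covers the crowded paths omitted from $W_i$.

The tree's output defines intervals $I_\omega=\mathrm{sh}_{4(j-1)}([\hat u_\omega,\hat u_\omega+2]-\bar u_\omega^{j-1})$ of length at most 2. Each contains $f_\omega(y)$ unless the tree fails on $\omega$. So the paths with $f_\omega(y^\circ)$ farther than 1 from $I_\omega$ have expected weight $\lesssim(\lambda_j/\bar c)\mathcal L$.

Given the past, $y^\circ$ is independent of the intervals. The same bound therefore holds for both $y$ and $x^j$ against one independent copy of the intervals. Outside the two exceptional sets, $|f_\omega(y)-f_\omega(x^j)|\le4$. Since $|t-\mathrm{sh}_e(t)|\le e$, this proves (6). The argument does not use $D_{j-1}$, so constants do not accumulate.

The derivatives of $f_\omega$ in the unread coordinates vanish almost everywhere on $\{f_\omega=0\}$. Hence

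$$\lambda_j\,\mathbb E[\text{reads in round }j]\le\sum_i\mathbb E\big[W_i(y)\mathbf 1\{i\text{ is read in round }j\}\big]\lesssim D_{j-1}.$$

By (6), the round costs $\lesssim(\lambda_{j-1}/\lambda_j)\mathcal L=\delta^{-1/k}\mathcal L$.

Finally, $x$ and $y$ have the same conditional law. Thus $|u_\omega(x)-u_\omega(y)|\le8k$ except on paths of expected weight at most $2D_k\lesssim\mathcal L$. Outside a negligible event, a path optimal for $r$ has $u_\omega(y)=K$. Unless it is exceptional, it has $u_\omega(x)\ge2$ and uses only kept actions.

Now follow the optimal policy for $r$ until time $T$, or until it asks for an action that was not kept. Then switch to the optimal policy for $x$. The switch loses at most $2H\|r-x\|_\infty$, which is at most $12H\sqrt L$ for typical vectors. This proves the second claim. ∎

### 4.3. Separating the Remaining Actions

Let $m_s$ be the largest occupancy of state $s$ in the restricted MDP. Define

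$$\psi(m)=\min\{m,\ \bar c^{2/3}m^{1/3}\},\qquad\Psi=\sum_s(|A_s|-1)\psi(m_s).$$

The function $\psi$ is increasing, concave and subadditive. Its exponent is that of the Bayes sequential test for the sign of a normal mean (Chernoff, 1961). Stage 2 combines backward policy search (Bagnell et al., 2003) with sequential comparisons (Even-Dar et al., 2006).

**Stage 2.** From time $T$ on, use the optimal policy for $x$, and set $e_T(s)=12H\sqrt L$. For $t=T-1,\dots,0$ and each state $s$, put $\bar e=\gamma\max_{a\in A_s}P_{s,a}e_{t+1}$ and proceed as follows.

1. If $|A_s|=1$, take that action and set $e_t(s)=\bar e$.
2. Otherwise, if $m_s\le\bar c$, take the action optimal for $x$ and set $e_t(s)=\bar e+12H\sqrt L$.
3. Otherwise let $\varepsilon_s=(\bar c/m_s)^{1/3}$. For $\varepsilon=1,\frac12,\frac14,\dots$, estimate to accuracy $\varepsilon$ the value of each kept action followed by the policy already built. If the leader is ahead of all others by more than $2\varepsilon$, take it and set $e_t(s)=\bar e$. If not, and $\varepsilon\le\max\{\varepsilon_s,\bar e/T,\delta/H\}$, take the leader and set $e_t(s)=\bar e+2\varepsilon$. Otherwise continue.

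Each value to be estimated is $r\cdot\rho'$ for a known occupancy vector $\rho'$. Draw $i$ from $\rho'/H$, buy a fresh observation $o$, and record $\mu\cdot\rho'+H(o-\mu_i)$. For typical $r$, this is unbiased and sub-Gaussian with variance proxy $CH^2L\nu^2$. Averages of $\lceil CH^2L^2\nu^2/\varepsilon^2\rceil$ records are all accurate outside a negligible event.

Let $\hat\rho$ be the occupancy vector of the resulting policy.

**Lemma 4.7:** *The expected cost of Stage 2 and $\mathbb E[q\cdot V^A-r\cdot\hat\rho]$ are both $\lesssim\mathbb E\Psi+\delta$.*

*Proof.* Let $g_s$ be the smallest gap of a suboptimal action at $s$ in the restricted MDP under $r$. Condition on Stage 1 and on all the data generated in advance. The rewards are then independent Gaussians with standard deviations at least $\xi/2$. Lemma 3.3 gives $\mathbb P(g_s\le\tau)\lesssim\tau$ for $\tau\le\xi/(2\sqrt L)$. For larger $\tau$ this bound is trivial.

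Suppose $r$ and $x$ are typical and all estimates are accurate. By backward induction, the policy's value at $(t,s)$ is at least $V^A(s)-e_t(s)$. If accuracy $\varepsilon$ fails to separate the leader, two actions have restricted gap at most $\bar e+4\varepsilon$. When $\varepsilon>\bar e/T$, this implies $g_s\le5T\varepsilon$. Consequently

$$e_t(s)\le(1+2/T)\bar e+2\delta/H+\chi_s,$$

where $\chi_s$ equals $0$, $12H\sqrt L$ and $2\varepsilon_s\mathbf 1\{g_s\le5T\varepsilon_s\}$ in the three cases.

Unroll this inequality along the actions attaining $\bar e$. They form a restricted policy, so

$$q\cdot e_0\lesssim\delta+\sum_sm_s\chi_s.$$

The conditional expectation of the sum is $\lesssim\Psi$.

In case 3, accuracy $\varepsilon$ costs $\lesssim|A_s|\bar c/\varepsilon^2$. An accuracy $\varepsilon<1$ is used only if $\varepsilon>\varepsilon_s/2$ and $g_s\le10T\varepsilon$. The expected cost at $s$ is therefore $\lesssim|A_s|\bar c/\varepsilon_s=|A_s|\psi(m_s)$. On the negligible event, the total cost is still $\lesssim\sum_s|A_s|m_s\le nH$, which contributes $\lesssim\delta$. ∎

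### 4.4. Certifying the Policy

For $\rho\ge0$ define

$$\Gamma(\rho)=\min_{N_1,\dots,N_n\in\mathbb N}\Big\{z\Big(\sum_i\frac{\rho_i^2}{\sigma_i^{-2}+N_i/\nu^2}\Big)^{1/2}+c\sum_iN_i\Big\}.$$

This function is increasing and at most $z\|\rho\|_1$. Adding allocations shows that it is subadditive.

**Stage 3.** Buy an allocation attaining $\Gamma(\hat\rho)$, and stop.

It remains to show that the benchmark must also pay for $\Psi$ and $\Gamma(\hat\rho)$. Let $R^g_x(s)$ be the expected discount at the first arrival in $s$ under the optimal policy for $x$. An arrival is counted only if, at every earlier state, all suboptimal actions have gap at least $g$.

**Lemma 4.8:** $\mathbb E\sum_sX_s(r)\,\psi(R^\zeta_r(s))\lesssim\mathcal L$.

*Proof.* Draw a deterministic policy $\pi$ from the benchmark's final mixture, and let $\rho^\pi(s)$ be its state occupancy. The argument of Lemma 4.1 gives $\sum_s(R_r^{\zeta/2}(s)-\rho^\pi(s))_+\le2H\,\mathrm{Reg}_r(\pi)/\zeta$. Hence

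$$\sum_sR_r^{\zeta/2}(s)\min\{\Delta_r(s,\pi(s)),\zeta\}\le3H\,\mathrm{Reg}_r(\pi). \tag{7}$$

Fix $i=(s,a)$ at a state with several actions, and condition on all other rewards. Let $\tau_i$ be $r_i$ minus the threshold at which $a$ becomes optimal.

For $\tau_i<0$, we have $\Delta_r(i)=|\tau_i|$, and the other gaps do not depend on $\tau_i$. So $R^\zeta_r(s)$ equals a constant $R_i$.

For $0<\tau_i\le\zeta/(4H)$, (2) gives $R_r^{\zeta/2}(s)\ge R_i$. Raising $r_i$ above the threshold increases $V_r$ most at $s$, and by at least $\tau_i$ there. Every other action at $s$ thus has gap at least $(1-\gamma)\tau_i$.

Say that $\pi$ *errs* at $i$ if $\pi(s)=a$ and $\tau_i<0$, or if $\pi(s)\ne a$ and $\tau_i>0$. There are at most two errors per state. With $N_i$ the number of observations of $i$, (4) and (7) give

$$\sum_i\mathbb E\big[R_i|\tau_i|\mathbf 1\{\pi\text{ errs at }i,\ |\tau_i|\le\zeta/(4H)\}+cN_i\big]\lesssim\mathcal L. \tag{8}$$

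The laws of the benchmark's run under $\tau_i=\tau$ and $\tau_i=-\tau$ have relative entropy $2\tau^2\mathbb E_\tau N_i/\nu^2$. By Pinsker's inequality, either $\mathbb E_\tau N_i\ge\nu^2/(4\tau^2)$, or the two error probabilities sum to at least $\frac12$.

Let $p_i$ be the least density of $\tau_i$ on $[-\theta,\theta]$. The conditional expectation of term $i$ in (8) is at least

$$p_i\int_0^{\zeta/(4H)}\min\Big\{\frac{R_i\tau}2,\frac{\bar c}{4\tau^2}\Big\}\,d\tau\ \ge\ \frac{p_i}{8}\Big(\frac{\zeta}{4H}\Big)^2\psi(R_i).$$

On the other hand, $\mathbb P(-\theta\le\tau_i<0)\le2\theta p_i+\mathbb P(r_i\text{ is not typical})$. Multiply by $\psi(R_i)\le1$, take expectations and sum over $i$. ∎

**Lemma 4.9:** $\mathbb E\Psi\lesssim\mathcal L$ *and* $\mathbb E\Gamma(\hat\rho)\lesssim\mathcal L$.

*Proof.* Perturb $x$ independently $J$ times with $t=t_1$. Each resulting $\tilde x^j$ has the prior law. Paths of kept actions have $\Delta_x(\omega)\le t_1/(16H)$. Call such a path *lost* if it is $\zeta$-clear for no $\tilde x^j$. Lemmas 4.2 and 4.3 give

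$$\mathbb E\sum_{\omega\text{ lost}}w(\omega)2^{X(\omega)}\lesssim\delta.$$

The maximum defining $m_s$ is attained by a deterministic stationary policy. The $\zeta$-clear paths of $\tilde x^j$ ending at $s$ weigh at most $HR^\zeta_{\tilde x^j}(s)$. Therefore

$$m_s\le H\sum_jR^\zeta_{\tilde x^j}(s)+\sum_{\omega\text{ lost, ending at }s}w(\omega)+\gamma^TH.$$

Kept actions have gap at most $\theta/b^2+2Ht_1\le\theta$ under every $\tilde x^j$, so $|A_s|-1\le X_s(\tilde x^j)$. Also $|A_s|\le2^{X(\omega)}$ for each lost path ending at $s$. Subadditivity of $\psi$ and Lemma 4.8 give the first claim.

Let $\rho^{\rm cl}_r(i)$ be the weight of the $\zeta$-clear paths of $r$ ending at $i$, and let $\rho$ be the benchmark's final occupancy. Lemma 4.1 and convexity give

$$\|(\rho_r^{\rm cl}-\rho)_+\|_1\le H\,\mathrm{Reg}_r(\rho)/\zeta.$$

By (4), $\mathbb E\Gamma(\rho)\le\mathcal L$. Hence $\mathbb E\Gamma(\rho_r^{\rm cl})\lesssim\mathcal L$.

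Each $\hat\rho_i$ is at most the largest occupancy of $i$ among deterministic stationary restricted policies. So $\hat\rho$ is at most $\sum_j\rho^{\rm cl}_{\tilde x^j}$ plus a vector of expected mass $\lesssim\delta$. Monotonicity and subadditivity of $\Gamma$ finish the proof. ∎

The lemmas combine to give our main result. We count real arithmetic and Gaussian sampling as unit operations.

**Theorem 4.10:** *For known transitions and independent Gaussian rewards satisfying (3), the three-stage strategy with $k=\lceil\sqrt{\log(1/\delta)/\log\Lambda}\,\rceil$ satisfies (1). It runs in time polynomial in $n,H,\kappa,z,\nu,1/c$ and $1/\delta$.*

*Proof.* The final $G$ is at least the percentile of $\hat\rho$, and $\mathbb E[\mu'\cdot\hat\rho]=\mathbb E[r\cdot\hat\rho]$. The loss is thus at most the expected cost of Stages 1 and 2 plus $\mathbb E[\mathrm{Reg}_r(\hat\rho)+\Gamma(\hat\rho)]$. By Lemmas 4.6, 4.7 and 4.9, this is $\lesssim\mathcal L$. The choice of $k$ gives (1), and it makes $\Lambda^k$ polynomial in $\Lambda$ and $1/\delta$.

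Stage 1 never enumerates paths, since $\bar u^j_\omega$ can be computed from $x^1,\dots,x^j$ when needed. To estimate $\mathbb E[W_i\mid\text{past}]$, draw $y$ from its conditional law and solve that MDP. Then draw the uniformly random policy used in Lemma 4.2, and one trajectory of it. Sum $\gamma^t|\partial_if_\omega(y)|$ over the regular prefixes $\omega$, multiplying each term by the product of $1+X_s$ over its distinct states. The derivatives are available because the gradient of a gap is a difference of occupancy vectors.

This estimate is unbiased and $\lesssim1$. Polynomially many repetitions give accuracy $\lambda_j/2$, which changes only constants in Lemma 4.6. The failure probability can be made exponentially small, so failures add at most $\delta$ to the loss.

Stage 2 is polynomial because $\varepsilon\ge\delta/(2H)$. In Stage 3, each variance term is convex and decreasing in $N_i$. Greedy allocation is therefore optimal for each total, and totals above $zH/c$ need not be tried. ∎

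Every strategy has loss at least $\min\{c,\ z/(\kappa\sqrt n)\}$, since it either buys an observation or keeps the prior variance. When $\eta>\frac12$, taking $\delta$ below this value makes (1) purely multiplicative.

**Corollary 4.11:** *In the setting of Theorem 4.10, fix $\eta>\frac12$. If $c\ge n^{-O(1)}$ and $H,\kappa\le(\log n)^{O(1)}$, then*

$$\mathrm{Loss}\le e^{O(\sqrt{\log n\log\log n})}\,\mathrm{OPT}.$$

### 4.5. The Case of Long Horizons or Unequal Variances

A Label Cover instance is a bipartite graph with a list of admissible label pairs on each edge. We use the following result (Arora & Lund, 1997; Raz, 1998). Fix $\epsilon>0$ and assume that NP does not have randomized quasi-polynomial algorithms. Then no randomized polynomial algorithm distinguishes satisfiable instances of size $M$ from those in which every labeling satisfies at most a fraction $2^{-\log^{1-\epsilon}M}$ of the edges. The graph can be made regular by replicating the vertices of a biregular instance.

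**Theorem 4.12:** *Under this assumption, for fixed $\eta\in[\frac12,1)$ and $\epsilon\in(0,1)$, no strategy running in time polynomial in $n$ and $1/c$ always has loss at most $2^{\log^{1-\epsilon}n}\,\mathrm{OPT}$. This holds with $H=2$ and $\kappa$ unrestricted, and also with $\kappa=1$ and $H$ unrestricted.*

*Proof.* Take a regular instance with $v$ vertices and gap $g=2^{\log^{1-\epsilon/2}M}$, and let $h=\lfloor g^{1/4}\rfloor$. For each vertex and label, create a block of $h$ states. Each of these states has two self-loop actions with $N(0,1)$ rewards.

The initial state is a uniformly random edge, whose actions are its admissible pairs. Each has an $N(0,\sigma_0^2)$ reward and leads to a uniformly random state of its two blocks. Choose either $(H,\sigma_0)=(2,1/h)$ or $(H,\sigma_0)=(h+1,1)$. Let $\nu=1$ and $c=(H-1)/(h^2v)$, and measure losses in units of $H-1$.

Suppose the instance is satisfiable. Observe every reward in the blocks of a satisfying labeling $\lceil\sqrt h\rceil$ times, at cost $O(h^{-1/2})$. Follow the labeling, and then the action with the higher posterior mean. The expected percentile is $1/\sqrt\pi-O(h^{-1/2})$. By Gaussian concentration, the expected full-information value is at most $1/\sqrt\pi+O(\sqrt{\log M/h})$. So $\mathrm{OPT}=O(\sqrt{\log M/h})$.

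Conversely, suppose some strategy has loss at most $1/30$. Then some run has conditional loss at most $1/30$. By averaging, some deterministic policy has conditional regret at most $1/30$ after that run.

Call a block *studied* if at least half its states were observed. At most $hv$ blocks are studied. An unobserved state has expected gap $1/\sqrt\pi$ under either action. So at most a quarter of the edges choose a pair containing an unstudied block. By regularity, at most another quarter touch a vertex with more than $8h$ studied labels.

Choosing a random studied label at each vertex, as in Kortsarz (2001), satisfies an expected fraction at least $1/(128h^2)$ of the edges. For large $M$ this exceeds $1/g$.

Since $n$ and $1/c$ are polynomial in $M$, a strategy with the stated ratio has loss $o(1)$ on satisfiable instances. On the others its loss exceeds $1/30$. Simulating it would distinguish the two cases. ∎

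## 5. Discussion

The one-step value of information, used for MDPs since Dearden et al. (1999), can be tiny when a pair matters only together with others. Stage 1 asks instead how sensitive the unsettled decisions would be to that pair if everything else were known. Lemma 4.4 shows that when all these sensitivities are small, no short sequence of observations settles much. This is also the principle behind Blanc et al. (2021). The additional ingredients here are the perturbation that preserves the prior and the rounds that keep the overhead proportional to the remaining loss.

Theorem 4.10 can also be read as a statement about budgets. Suppose some strategy reaches expected shortfall $\varepsilon<\frac12$ with $N$ observations on average. With $c=\varepsilon/N$ and $\delta=\varepsilon$, ours matches both quantities up to three times the factor in (1). This holds even when $N$ is far smaller than the number of states.

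The exponents in (1) are large, and we do not propose the strategy as a practical algorithm in its present form. We do not know whether a ratio polynomial in $\Lambda$ alone is possible. The main obstacle in our proof is the treatment of paths with many near ties. Theorem 3.2 covers uncertain transitions, but it describes a distribution and does not make percentile optimization over policies tractable. Our exploration guarantee does not cover uncertain transitions or correlated rewards.
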